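# ITERATING BREGMAN RETRACTIONS IN ARBITRARY ORDER: POLYLOGARITHMIC BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a quantitative form of the theorem of Bauschke and Combettes on iterating Bregman retractions in Euclidean space, for Legendre functions whose gradient is locally Lipschitz and locally strongly monotone. Over $L$ steps involving $N$ convex sets, the squared displacement is at most $\kappa(N\log_2 2L)^q$ times the sum of the squared steps. Here $q$ depends only on the dimension, and $\kappa$ is independent of the sets, the retractions, and their order. Suppose also that the retractions have quadratic moduli, as backward and forward Bregman projections do. Then the best squared residual after $k$ sweeps of average length $L$ is $O((\log 2L)^q/k)$, with no regularity assumption on the sets. The classical argument gives $O(L/k)$, and an example in $\mathbb R^3$ shows that a factor $\log L$ is necessary. Under growth conditions on the sweeps, we also obtain convergence for infinitely many sets and for sets that change between sweeps.

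**Key words.** Bregman projection, Bregman retraction, convergence rate, convex feasibility problem, Lipschitz selection, unrestricted product

**AMS subject classifications.** 90C25, 65K05, 47H09

## 1. Assumptions, the problem, and earlier work

In what follows, $X$ is a Euclidean space of dimension $d\ge1$, and

$$f\colon X\to\left]-\infty,+\infty\right]\text{ is a closed convex Legendre function with }\operatorname{dom}f^*\text{ open.}\tag{1.1}$$

We put $U=\operatorname{int}\operatorname{dom}f$ and require that

$$\nabla f\text{ is Lipschitz and strongly monotone on each compact convex subset of }U.\tag{1.2}$$

The constraints are closed convex sets $(C_i)_{i\in I}$, possibly infinitely many, and

$$C=\textstyle\bigcap_{i\in I}C_i\text{ meets }U.\tag{1.3}$$

Condition (1.2) holds if $f$ has a continuous positive definite Hessian on $U$. It therefore covers the energy, the negative entropy, and the other functions in [3, Example 2.1]. The Bregman distance is $D_f(x,y)=f(x)-f(y)-\langle x-y,\nabla f(y)\rangle$, for $y\in U$.

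To find a point of $C$, choose a Bregman retraction $R_i$ of each $C_i$ (Definition 2.1), a control $\mathrm i\colon\{1,2,\dots\}\to I$, and $y_0\in U$, and set

$$(\forall n\in\mathbb N)\quad y_{n+1}=R_{\mathrm i(n+1)}y_n.\tag{1.4}$$

Suppose for now that $I$ is finite and that each index is used infinitely often. Bauschke and Combettes [3, Theorem 4.1] showed, under (1.1) and (1.3), that $(y_n)$ converges to a point of $C\cap U$; see [2], [4], and [8] for its predecessors. Their proof uses compactness and gives no rate.

Since an index may be postponed for any length of time, progress has to be measured in *sweeps*. Let $n_0=0$, let $n_l$ be the least $n$ with $\{\mathrm i(n_{l-1}+1),\dots,\mathrm i(n)\}=I$, and let $L_l=n_l-n_{l-1}$. Write $\operatorname{res}(x)=\max_{i\in I}\operatorname{dist}(x,C_i)$. The Cauchy–Schwarz inequality gives

$$\|y_{m+L}-y_m\|^2\le L\sum_{m<k\le m+L}\|y_k-y_{k-1}\|^2.\tag{1.5}$$

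For projections, it follows that the best squared residual after $k$ sweeps of average length $L$ is $O(L/k)$. The same inequality is behind the quasi-cyclic condition $\sum_l1/L_l=+\infty$; see [16], and [9] for countable families.

The rates we know of restrict either the control or the sets. Cyclic controls and sweeps of bounded length are treated in [6], [7], and [15], and greedy and stochastic controls in [14]. For arbitrary controls, summability of the steps is known for regular families of subspaces [11] and for polyhedral cones [5]. The closest result is due to Kirchheim, Kopecká, and Müller [13]. For orthogonal projections onto $N$ linear subspaces of $X$, they replace the factor $L$ in (1.5) by a constant depending only on $N$ and $d$. For general convex sets and controls we know of no earlier improvement of (1.5), even for orthogonal projections.

Theorem 4.1 replaces $L$ by $\kappa(N\log_22L)^q$, for arbitrary convex sets and arbitrary Bregman retractions. When the moduli are quadratic (Definition 2.2), the bound $O(L/k)$ becomes $O((\log2L)^q/k)$, and convergence extends to infinite families under a condition much weaker than quasi-cyclicity. Example 4.2 gives a lower bound of order $(\log L)/k$. Thus the worst-case cost of an arbitrary order is polylogarithmic, and for convex sets it is unbounded.

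Condition (1.2) and the quadratic moduli are not assumed in [3]; Remark 4.3 shows that the rate fails without hypotheses of this kind. Our exponent $q$ is exponential in $d$, so the gain is asymptotic, and we do not determine the best exponent.

Section 2 collects the tools. Section 3 proves the displacement inequality. Section 4 contains the main result and the lower bound, and Section 5 treats particular algorithms.

## 2. Preliminaries

Fix $z\in C\cap U$ and $y_0\in U$. The set
$$B=\{x\in U: D_f(z,x)\le D_f(z,y_0)\}$$
is compact by [3, Proposition 2.2]. Fix a compact convex set $K\subset U$ with $B\subset\operatorname{int}K$. By (1.2), there are $0<\alpha\le\beta$ such that, for $x,y\in K$,

$$\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge\alpha\|x-y\|^2,\qquad\|\nabla f(x)-\nabla f(y)\|\le\beta\|x-y\|.\tag{2.1}$$

Integration along the segment from $y$ to $x$ gives

$$\tfrac\alpha2\|x-y\|^2\le D_f(x,y)\le\tfrac\beta2\|x-y\|^2.\tag{2.2}$$

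We choose $K$, $\alpha$, and $\beta$ to depend only on $f$, $z$, and $y_0$.

DEFINITION 2.1 ([3, Definition 3.1]). *A map $R_i\colon U\to C_i\cap U$ is a* Bregman retraction *of $C_i$ with* modulus *$\mu_i\colon(C_i\cap U)\times U\to[0,+\infty[$ if, for all $c\in C_i\cap U$ and $x\in U$:*

(i) $D_f(c,x)\ge D_f(c,R_ix)+\mu_i(c,x)$;

(ii) *whenever $x_n\to x$ in $U$, $R_ix_n\to y\in U$, and $\mu_i(c,x_n)\to0$, one has $x=y$.*

Taking $c=z$ in (i) shows that $R_i(B)\subset B$.

DEFINITION 2.2. *The retractions $(R_i)_{i\in I}$ have* quadratic moduli*, with constant $\sigma>0$, if*
$$(\forall i\in I)(\forall c\in C\cap K)(\forall x\in B)\quad\mu_i(c,x)\ge\sigma\|x-R_ix\|^2.$$

The backward projection $\overleftarrow P_{C_i}x$ minimizes $D_f(\cdot,x)$ over $C_i$, and the forward projection $\overrightarrow P_{C_i}x$ minimizes $D_f(x,\cdot)$ over $C_i$. Whenever the latter is used, we assume that $f$ *allows forward Bregman projections* [3, Definition 2.4]. This means that $f$ is $C^2$ on $U$, that $D_f$ is convex on $U^2$, and that $D_f(x,\cdot)$ is strictly convex on $U$ for each $x\in U$.

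PROPOSITION 2.3. *Backward projections, forward projections, and convex combinations of the two projections onto the same set have quadratic moduli. The constant $\sigma$ depends only on $f$ and $K$.*

*Proof.* These maps are Bregman retractions, with the moduli used below, by [3, Examples 3.6, 3.7, and 3.15]. Let $x\in B$ and $p=R_ix\in B$. The backward modulus is $D_f(p,x)\ge\frac\alpha2\|x-p\|^2$.

The forward modulus is
$$h(c)=D_{D_f}\big((c,c),(x,p)\big)=-D_f(x,p)-\langle\nabla f(x)-\nabla f(p),c-x\rangle+\langle\nabla^2f(p)(x-p),c-p\rangle.$$
The function $h$ is affine, it is nonnegative on $U$ by convexity of $D_f$, and $h(p)=D_f(p,x)$. Choose $t>0$ with $K+t(K-K)\subset U$. For $c\in K$,
$$0\le h\big(c+t(c-p)\big)=(1+t)h(c)-th(p).$$
Hence $\sigma=\alpha t/(2+2t)$ works for both projections. The modulus of a convex combination is the same combination of the moduli, so the last case follows from the convexity of $\|\cdot\|^2$. ∎

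Our main external tool is the finiteness principle of Fefferman and Shvartsman. It comes from Whitney extension theory, which was already applied to products of projections, in a different way, in [13].

FACT 2.4 ([10, Theorem 1.1]). *There is $\Lambda_0\ge1$, depending only on $d$, with the following property. Let $F$ assign a nonempty compact convex subset of $X$ to each point of a metric space $\mathcal M$, and let $\lambda>0$. If the restriction of $F$ to every set of at most $2^d$ points has a $\lambda$-Lipschitz selection, then $F$ has a $\Lambda_0\lambda$-Lipschitz selection.*

We also need a discrete endpoint version of Young's estimate for Stieltjes sums [17].

LEMMA 2.5. *Let $a<b$ be integers, and let $\omega(j,k)=\sum_{j<h\le k}\omega_h$ with $\omega_h\ge0$. Suppose that the vectors $(g_k)_{a\le k\le b}$ and $(c_k)_{a<k\le b}$ satisfy*
$$\|g_k-g_j\|\le G\sqrt{\omega(j,k)},\qquad\|c_k-c_j\|\le G'\sqrt{\omega(j,k)}\qquad(j<k).$$
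*Then*
$$\Big|\sum_{a<k\le b}\langle g_k-g_{k-1},c_k-c_b\rangle\Big|\le\tfrac12GG'\lceil\log_2(b-a)\rceil\,\omega(a,b).$$

*Proof.* Denote the sum by $e(a,b)$. It vanishes if $b=a+1$. Otherwise, with $h=\lfloor(a+b)/2\rfloor$,
$$e(a,b)=e(a,h)+e(h,b)+\langle g_h-g_a,c_h-c_b\rangle.$$
The last term has absolute value at most $GG'\sqrt{\omega(a,h)\omega(h,b)}\le\frac12GG'\omega(a,b)$. Induction on $b-a$ completes the proof. ∎

## 3. Chains of Bregman retractions

DEFINITION 3.1. *A finite sequence $(x_0,\dots,x_n)$ in $K$, with $n\ge1$, is an* $N$-chain *if there are compact convex sets $A_1,\dots,A_N\subset K$ and indices $\iota(1),\dots,\iota(n)\in\{1,\dots,N\}$ such that, for $1\le k\le n$,*
$$x_k\in A_{\iota(k)}\quad\text{and}\quad(\forall c\in A_{\iota(k)})\ \ D_f(c,x_k)\le D_f(c,x_{k-1}).$$

The displacement of a chain is estimated in two stages. First we show that a whole stretch of the chain behaves like one step along an inward normal to an auxiliary convex set, and that polylogarithmically many auxiliary sets suffice. We then show that too large a displacement would produce $d+1$ linearly independent normals.

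Until Proposition 3.6, fix an $N$-chain with $E=\sum_{k=1}^n\|x_k-x_{k-1}\|^2>0$. Put
$$g_k=\nabla f(x_k),\qquad\ell=\log_2(2n),\qquad\omega(a,b)=\sum_{a<k\le b}\Big(\|x_k-x_{k-1}\|^2+\frac En\Big).$$
Thus $\omega(0,n)=2E$. An *interval* $[a,b]$ is a set of consecutive integers with $0\le a<b\le n$, and $\operatorname{diam}[a,b]$ is the diameter of $\{x_a,\dots,x_b\}$.

### 3.1. Patterns

The *levels* are the numbers $2^h\sqrt{E/n}$ with $h=0,1,\dots,\lceil\log_2n\rceil$. There are at most $2\ell$ of them. The largest is at least $\sqrt{nE}$, which bounds $\operatorname{diam}[0,n]$.

A *pattern* is a list $\pi=(i_1,\dots,i_m;t_1,\dots,t_{m-1})$, where $1\le m\le2^d$, each $i_r\in\{1,\dots,N\}$, and each $t_r$ is a level. A *realization* of $\pi$ is a tuple $(p_1,\dots,p_m)$ with
$$p_r\in A_{i_r}\quad(r\le m),\qquad\|p_{r+1}-p_r\|\le t_r\quad(r<m).$$
Let $A(\pi)$ be the set of first points $p_1$ of realizations of $\pi$. The number of patterns is at most

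$$Q=(2N\ell)^{2^d}.\tag{3.1}$$

Set $\Lambda=2^{1+d/2}\Lambda_0$.

LEMMA 3.2 (supporting half-space). *Let $[a,b]$ be an interval, and let $\Gamma\ge1$ and $\rho>0$ satisfy*
$$\|x_k-x_j\|^2\le\Gamma\omega(j,k)\le\rho^2\qquad(a\le j<k\le b).$$
*Then there are $k\in[a,b]$ and a pattern $\pi$ such that $x_k\in A(\pi)$ and*
$$(\forall p\in A(\pi))\quad\langle g_b-g_a,p-x_k\rangle\ge-3\beta\Lambda\ell\rho^2.$$

*Proof.* Put $v=g_b-g_a$, so that $\|v\|\le\beta\rho$, and let
$$H=\{p\in X:\langle v,p-x_a\rangle\le-\beta\Lambda\ell\rho^2\}.$$
To a tuple $a<k_1<\dots<k_m\le b$ with $m\le2^d$, attach the pattern in which $i_r=\iota(k_r)$ and $t_r$ is the least level that is at least $\|x_{k_{r+1}}-x_{k_r}\|$. This pattern is realized by $(x_{k_1},\dots,x_{k_m})$.

Since $\Gamma\omega(k_r,k_{r+1})\ge E/n$, we have $t_r\le2\sqrt{\Gamma\omega(k_r,k_{r+1})}$. By Cauchy–Schwarz, every realization of the attached pattern satisfies

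$$\|p_s-p_r\|\le2^{1+d/2}\sqrt{\Gamma\omega(k_r,k_s)}\qquad(r<s).\tag{3.2}$$

We claim that some attached pattern has no realization contained in $H$. Suppose otherwise. Give $\{a+1,\dots,b\}$ the metric in which $j<k$ are at distance $\sqrt{\Gamma\omega(j,k)}$, and set $F(k)=A_{\iota(k)}\cap H$. These sets are compact and convex, and they are nonempty by the case $m=1$. By (3.2) and Fact 2.4, there are points $c_k\in A_{\iota(k)}\cap H$ with
$$\|c_k-c_j\|\le\Lambda\sqrt{\Gamma\omega(j,k)}\qquad(j<k).$$
The function $D_f(\cdot,x_k)-D_f(\cdot,x_{k-1})$ is affine on $U$, has gradient $g_{k-1}-g_k$, and is nonpositive at $c_k$. Its value at $x_a$ is therefore at most $\langle g_k-g_{k-1},c_k-x_a\rangle$. Summing over $k$ and using Lemma 2.5, we obtain
$$\begin{aligned}0\le D_f(x_a,x_b)&\le\langle v,c_b-x_a\rangle+\sum_{a<k\le b}\langle g_k-g_{k-1},c_k-c_b\rangle\\&\le-\beta\Lambda\ell\rho^2+\tfrac12\beta\Lambda\ell\rho^2<0.\end{aligned}$$
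This contradiction proves the claim.

Let $\pi$ be a pattern given by the claim, and let $k=k_1$ be the first index of its tuple. Then $x_k\in A(\pi)$. Every realization of $\pi$ has a point $p_s\notin H$, and $\|p_s-p_1\|\le\Lambda\rho$ by (3.2). Since $\|x_k-x_a\|\le\rho$,
$$\langle v,p_1-x_k\rangle\ge-\beta\Lambda\ell\rho^2-\beta\Lambda\rho^2-\beta\rho^2\ge-3\beta\Lambda\ell\rho^2.\qquad∎$$

### 3.2. Frames

Set
$$\theta=\frac\alpha\beta,\qquad\zeta=\frac\theta{2d+2},\qquad\varepsilon=\frac{\zeta^{d+1}}3.$$

DEFINITION 3.3. *A* $j$-frame *in $[a,b]$ with* slack *$\tau$ is a list $(k_r,\pi_r,\nu_r,u_r)_{1\le r\le j}$ of indices $k_r\in[a,b]$, patterns $\pi_r$, and unit vectors $\nu_r,u_r$ such that:*

(i) *$x_{k_r}\in A(\pi_r)$, and $\langle\nu_r,p-x_{k_r}\rangle\ge-\tau$ for all $p\in A(\pi_r)$;*

(ii) *$\langle\nu_r,u_r\rangle\ge\theta$, and $|\langle\nu_r,u_s\rangle|\le3\varepsilon$ whenever $r<s$.*

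*The empty list is a $0$-frame.*

LEMMA 3.4. *There is no $(d+1)$-frame, whatever the slack.*

*Proof.* Given such a frame, take a nontrivial relation $\sum_{r=1}^{d+1}\lambda_r\nu_r=0$ and choose $s$ maximizing $|\lambda_s|\zeta^{-s}$. Then $|\lambda_r|\le\zeta|\lambda_s|$ for $r>s$, and $|\lambda_r|\le\zeta^{-d}|\lambda_s|$ for $r<s$. Taking the scalar product with $u_s$ and dividing by $|\lambda_s|$ gives
$$\theta\le d\zeta+3\varepsilon d\zeta^{-d}=2d\zeta<\theta,$$
which is impossible. ∎

Fix a finite $\varepsilon$-net $\mathcal S$ of the unit sphere, with cardinality depending only on $d$ and $\theta$. Define

$$Z=(Q|\mathcal S|)^d,\qquad T=\frac{12\Lambda\ell Z}\theta,\qquad M=\Big\lceil128\Big(\frac{TZ}\varepsilon\Big)^2\Big\rceil.\tag{3.3}$$

In particular, $T\ge2$ and $M\ge6Z$.

LEMMA 3.5. *Let $0\le j\le d+1$. Every interval $[a,b]$ with*
$$\|x_b-x_a\|^2\ge(4M)^{j+1}\omega(a,b)$$
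*contains a $j$-frame with slack $T\operatorname{diam}[a,b]$.*

*Proof.* The case $j=0$ is trivial. Assume the statement for some $j\le d$, and let $\|x_b-x_a\|^2\ge(4M)^{j+2}\omega(a,b)$.

*Step 1: Reduction to a minimal interval.* Passing to a subinterval does not increase the diameter. We may therefore assume that no proper subinterval of $[a,b]$ satisfies the last inequality. Put $\rho=\|x_b-x_a\|$ and $\Gamma=\rho^2/\omega(a,b)\ge(4M)^{j+2}$. By minimality,

$$\|x_k-x_h\|^2\le\Gamma\omega(h,k)\le\rho^2\qquad(a\le h<k\le b).\tag{3.4}$$

Hence $\operatorname{diam}[a,b]=\rho$. Each step in $[a,b]$ has length at most $\sqrt{\omega(a,b)}\le\rho/(4M)$.

*Step 2: Many subintervals of small diameter contain $j$-frames.* Let $u=(x_b-x_a)/\rho$. For $0\le l\le M$, let $a_l$ be the first $k\in[a,b]$ with $\langle x_k-x_a,u\rangle\ge l\rho/M$. By the bound on the steps,
$$\frac{l\rho}M\le\langle x_{a_l}-x_a,u\rangle\le\Big(l+\frac14\Big)\frac\rho M.$$
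Thus $a=a_0<\dots<a_M\le b$, and

$$\|x_{a_{l'}}-x_{a_l}\|\ge\frac{3(l'-l)\rho}{4M}\qquad(l<l').\tag{3.5}$$

Call $l\in\{1,\dots,M\}$ *light* if $\omega(a_{l-1},a_l)\le2\omega(a,b)/M$. At least $M/2$ indices are light. For a light $l$, (3.4) gives
$$\operatorname{diam}[a_{l-1},a_l]\le\delta:=\rho\sqrt{2/M},$$
and (3.5) gives
$$\|x_{a_l}-x_{a_{l-1}}\|^2\ge\frac{9\Gamma\omega(a,b)}{16M^2}\ge\frac{9\Gamma}{32M}\,\omega(a_{l-1},a_l)\ge(4M)^{j+1}\omega(a_{l-1},a_l).$$
By the induction hypothesis, we can choose a $j$-frame with slack $T\delta$ in each such interval $[a_{l-1},a_l]$.

*Step 3: Two distant frames have the same label.* Label each chosen frame by $(\pi_r,e_r)_{r\le j}$, where $e_r\in\mathcal S$ and $\|e_r-\nu_r\|\le\varepsilon$. There are at most $Z$ labels, so at least $M/(2Z)$ light indices share one. The least and the greatest of these, $l$ and $l'$, satisfy $l'-l\ge M/(2Z)-1\ge M/(3Z)$. Put $w=x_{a_{l'}}-x_{a_l}$. By (3.5) and (3.3),

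$$\|w\|\ge\frac\rho{4Z}\qquad\text{and}\qquad(T+2)\delta\le2T\delta\le\varepsilon\|w\|.\tag{3.6}$$

*Step 4: The vector $w$ is almost orthogonal to the normals.* Write the frames for $l$ and $l'$ as $(k_r,\pi_r,\nu_r,u_r)_{r\le j}$ and $(k'_r,\pi_r,\nu'_r,u'_r)_{r\le j}$. Fix $r\le j$ and set $w_r=x_{k'_r}-x_{k_r}$. Both $x_{k_r}$ and $x_{k'_r}$ lie in $A(\pi_r)$, so Definition 3.3(i) gives
$$\langle\nu_r,w_r\rangle\ge-T\delta,\qquad\langle\nu'_r,w_r\rangle\le T\delta.$$
Since $\|w_r-w\|\le2\delta$ and $\|\nu_r-\nu'_r\|\le2\varepsilon$, it follows from (3.6) that

$$|\langle\nu_r,w\rangle|\le(T+2)\delta+2\varepsilon\|w\|\le3\varepsilon\|w\|.\tag{3.7}$$

*Step 5: Extension of the frame.* Let $v=g_{a_{l'}}-g_{a_l}$. By (2.1) and (3.6), $\|v\|\ge\alpha\|w\|\ge\alpha\rho/(4Z)$. Set
$$\nu_{j+1}=v/\|v\|,\qquad u_{j+1}=w/\|w\|.$$
Then $\langle\nu_{j+1},u_{j+1}\rangle\ge\theta$ by (2.1). In view of (3.4), Lemma 3.2 applies to $[a_l,a_{l'}]$. It yields $k_{j+1}$ and $\pi_{j+1}$ satisfying Definition 3.3(i) with slack
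$$3\beta\Lambda\ell\rho^2/\|v\|\le T\rho.$$
Append $(k_{j+1},\pi_{j+1},\nu_{j+1},u_{j+1})$ to the frame for $l$. By (3.7), and because $\delta\le\rho$, the result is a $(j+1)$-frame in $[a,b]$ with slack $T\rho$. ∎

### 3.3. The displacement inequality

PROPOSITION 3.6. *Let*

$$q=q(d)=2^d(d+2)(4d+1).\tag{3.8}$$

*There is a constant $\kappa$, depending only on $d$ and $\beta/\alpha$, such that every $N$-chain $(x_0,\dots,x_n)$ satisfies*
$$\|x_n-x_0\|^2\le\kappa\,(N\log_22n)^q\sum_{k=1}^n\|x_k-x_{k-1}\|^2.$$

*Proof.* We may assume that $E>0$. Lemmas 3.4 and 3.5 imply
$$\|x_n-x_0\|^2<(4M)^{d+2}\omega(0,n)=2(4M)^{d+2}E.$$
By (3.3), $M\le c\,\ell^2Q^{4d}$, where $c$ depends only on $d$ and $\theta$. Since $\ell^2\le Q$, we have $M\le cQ^{4d+1}$. Now substitute (3.1). ∎

## 4. Main result

Let $R_i$ be a Bregman retraction of $C_i$ for each $i\in I$, and let $q$ and $\kappa$ be as in Proposition 3.6. A *window* is a set $W=\{m+1,\dots,n\}$ with $0\le m<n$. Writing $|\mathrm i(W)|$ for the number of distinct indices used in $W$, define
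$$\Theta(W)=\min\Big\{|W|,\ \kappa\big(|\mathrm i(W)|\log_2(2|W|)\big)^q\Big\}.$$

THEOREM 4.1 (Bregman retractions in arbitrary order). *Assume* (1.1)–(1.3)*, and let $(y_n)$ be generated by* (1.4) *with any control.*

(i) *For every window $W=\{m+1,\dots,n\}$,*
$$\max_{k\in W}\|y_k-y_m\|^2\le\Theta(W)\sum_{k\in W}\|y_k-y_{k-1}\|^2.$$

*In* (ii)–(iv)*, assume in addition that the moduli are quadratic with constant $\sigma$.*

(ii) *Let $I$ be finite or infinite. Suppose that for every finite $J\subset I$ there are pairwise disjoint windows $W_1,W_2,\dots$ with*
$$J\subset\mathrm i(W_l)\ \text{ for all }l,\qquad\sum_l1/\Theta(W_l)=+\infty.$$
*Then $(y_n)$ converges to a point of $C\cap U$.*

(iii) *Suppose that $I$ has $N<+\infty$ elements, each used infinitely often. For $k\ge1$, put $S_k=\sum_{l=1}^k(\log_22L_l)^{-q}$. Then*

$$\min_{0\le l<k}\operatorname{res}(y_{n_l})^2\le\frac{\kappa N^qD_f(z,y_0)}{\sigma S_k}\le\frac{\kappa N^qD_f(z,y_0)}\sigma\cdot\frac{\big(\log_2(2n_k/k)\big)^q}k.\tag{4.1}$$

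(iv) *In the setting of* (iii)*, let $\bar y=\lim y_n$, which exists by* [3, Theorem 4.1]*. Suppose that $\operatorname{dist}(x,C)\le\lambda\operatorname{res}(x)^\gamma$ on $B$, for some $\lambda>0$ and $\gamma\in\left]0,1\right]$. Then there are $c_1,c_2>0$, independent of the control, such that for $k\ge1$ and $n\ge n_k$,*
$$\|y_n-\bar y\|\le\begin{cases}c_1S_k^{-\gamma/(2-2\gamma)},&\text{if }\gamma<1;\\ c_1\exp(-c_2S_k),&\text{if }\gamma=1.\end{cases}$$

*Proof.* All iterates lie in $B\subset K$.

*Step 1: Displacement.* For $k\in W$, the sequence $(y_m,\dots,y_k)$ is an $|\mathrm i(W)|$-chain for the sets $C_i\cap K$, $i\in\mathrm i(W)$. Proposition 3.6 and (1.5) give (i).

*Step 2: Descent over a window.* From now on the moduli are quadratic. For $c\in C\cap K$ and $k\ge1$,
$$D_f(c,y_{k-1})-D_f(c,y_k)\ge\sigma\|y_k-y_{k-1}\|^2.$$
Sum over $k\in W$, and use (i) together with $y_k\in C_{\mathrm i(k)}$. This gives

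$$D_f(c,y_m)-D_f(c,y_n)\ge\frac\sigma{\Theta(W)}\max_{i\in\mathrm i(W)}\operatorname{dist}(y_m,C_i)^2.\tag{4.2}$$

*Step 3: Proof of* (ii). The set $\Omega$ of cluster points of $(y_n)$ is a nonempty compact subset of $B$. Fix a nonempty finite $J\subset I$, and let $m_l+1$ be the first element of $W_l$. By (4.2) with $c=z$,
$$\sum_l\frac{\max_{i\in J}\operatorname{dist}(y_{m_l},C_i)^2}{\Theta(W_l)}\le\frac{D_f(z,y_0)}\sigma.$$
The numerators therefore have lower limit $0$. As $m_l\to\infty$, the set $\Omega$ meets $\bigcap_{i\in J}C_i$. By the finite intersection property, there is $\bar y\in\Omega\cap C$. The sequence $(D_f(\bar y,y_n))$ is nonincreasing and has a subsequence tending to $0$. Hence $y_n\to\bar y$ by (2.2).

*Step 4: Proof of* (iii). The $l$th sweep is a window with $\Theta\le\kappa N^q(\log_22L_l)^q$. Summing (4.2), with $c=z$, over the first $k$ sweeps gives the first inequality in (4.1). The second is Jensen's inequality for the convex function $L\mapsto(\log_22L)^{-q}$ on $[1,+\infty[$.

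*Step 5: Proof of* (iv). Choose $r_0>0$ so that $K$ contains the closed ball of radius $r_0$ about $z$. Let $x\in B\smallsetminus C$, let $p$ be its nearest point in $C$, and put $\delta=\|x-p\|$. The point $(r_0p+\delta z)/(r_0+\delta)$ lies in $C$. It also lies in $K$, being a convex combination of $x$ and $z+r_0(p-x)/\delta$. Consequently,

$$(\forall x\in B)\quad\operatorname{dist}(x,C\cap K)\le\big(1+r_0^{-1}\operatorname{diam}K\big)\operatorname{dist}(x,C).\tag{4.3}$$

Let $b_l=\min_{c\in C\cap K}D_f(c,y_{n_l})$, attained at $z_l$. By (2.2), (4.3), and the error bound, $b_l$ is at most a constant times $\operatorname{res}(y_{n_l})^{2\gamma}$. Applying (4.2) to the $l$th sweep with $c=z_{l-1}$, we find $\eta>0$, independent of $l$ and of the control, such that
$$b_l\le b_{l-1}-\eta(\log_22L_l)^{-q}\,b_{l-1}^{1/\gamma}.$$
If $\gamma=1$, then $b_k\le b_0e^{-\eta S_k}$. If $\gamma<1$, put $s=1/\gamma-1$. As long as $b_l>0$, convexity of $t\mapsto t^{-s}$ gives
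$$b_l^{-s}\ge b_{l-1}^{-s}+s\eta(\log_22L_l)^{-q}.$$
Hence $b_k\le(s\eta S_k)^{-1/s}$.

Finally, $\frac\alpha2\|z_k-y_n\|^2\le D_f(z_k,y_n)\le b_k$ for $n\ge n_k$, and the same bound holds for $\bar y$. Thus $\|y_n-\bar y\|\le2\sqrt{2b_k/\alpha}$. ∎

The next example shows that $q$ cannot be replaced by a number less than $1$ in (i) or (iii), already for orthogonal projections in $\mathbb R^3$. The device of turning a vector slowly by projecting between a cone and a hyperplane is due to Hundal [12]. Here we also count the steps.

EXAMPLE 4.2 (a logarithm is necessary). Let $f=\frac12\|\cdot\|^2$ on $\mathbb R^3$, let $L\ge e^{12}$, and let $k\ge(\ln L)/12$ be an integer. There are five closed convex cones, a unit vector $y_0$, and a control with sweeps of length at most $L$ for which the orthogonal projections satisfy
$$\operatorname{res}(y_n)^2\ge\frac{\ln L}{3072\,k}\qquad(0\le n\le n_k).$$

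*Proof.* Write $e(\phi)=(\cos\phi,\sin\phi)$ and $e^\perp(\phi)=(-\sin\phi,\cos\phi)$. Take $\phi_0\in\left]0,1/8\right]$ and $\lambda\ge1$, and set
$$t=\lambda/\phi_0,\qquad\psi(\phi)=t^{-1}\exp\big(-t(\phi+2\phi_0)\big).$$
On the sector $\Sigma=\{re(\phi):r\ge0,\ |\phi|\le2\phi_0\}$, define $G(re(\phi))=r\psi(\phi)$. This function is convex because $\psi+\psi''>0$. In $\mathbb R^2\times\mathbb R$, let
$$C_1=\operatorname{epi}G,\qquad C_3=\mathbb R^2\times\{0\},\qquad C_4=\{(p,h):\langle p,e^\perp(\phi_0)\rangle\ge0\}.$$
Let $C_2$ and $C_5$ be the images of $C_1$ and $C_4$ under the reflection $\phi\mapsto-\phi$.

Consider $p=re(\phi)$ with $r>0$ and $-2\phi_0\le\phi<\phi_0$. Projecting $(p,0)$ onto $C_1$ and then onto $C_3$ gives $(\hat p,0)$, where $\hat p$ minimizes the convex function $\|\cdot-p\|^2+G^2$ on $\Sigma$. An interior point $\hat re(\hat\phi)$ of $\Sigma$ is the minimizer if

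$$re(\phi)=\hat r\big((1+\psi^2)e(\hat\phi)-t\psi^2e^\perp(\hat\phi)\big),\qquad\psi=\psi(\hat\phi).\tag{4.4}$$

Put $\Delta=\arctan\big(t\psi^2/(1+\psi^2)\big)$. On $[-2\phi_0,2\phi_0]$ we have $e^{-4\lambda}/t\le\psi\le1/t\le1/8$, so
$$\frac{e^{-8\lambda}}{2t}\le\frac{t\psi^2}2\le\Delta\le t\psi^2\le\phi_0.$$
By the intermediate value theorem, $\hat\phi-\Delta(\hat\phi)=\phi$ has a solution in $\left]\phi,\phi+\phi_0\right]$. It solves (4.4) for a suitable $\hat r>0$, and
$$\ln(r/\hat r)=\tfrac12\ln\big((1+\psi^2)^2+t^2\psi^4\big)\le2\psi^2\le4\Delta/t.$$

Repeat the pair $(C_1,C_3)$ until the angle is at least $\phi_0$. The total turn is at most $4\phi_0$. Hence at most $8\lambda e^{8\lambda}$ pairs are used, and $\ln r$ decreases by at most $16\phi_0^2/\lambda$. Next project onto $C_4$, which does not move the point. Then perform the reflected procedure with $(C_2,C_3)$ and $C_5$. This completes one sweep. Its length is at most $32\lambda e^{8\lambda}+2\le e^{12\lambda}$, and

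$$\ln r\text{ decreases by at most }32\phi_0^2/\lambda\text{ during the sweep.}\tag{4.5}$$

Start at $y_0=(e(-\phi_0),0)$, with $\lambda=(\ln L)/12$ and $\phi_0^2=\lambda/(64k)$. During the first $k$ sweeps, $r\ge e^{-1/2}$. Each of these iterates is at distance at least $r\sin\phi_0\ge\phi_0/2$ from $C_4$ or from $C_5$. Since $\phi_0^2/4=(\ln L)/(3072k)$, the claim follows. ∎

REMARK 4.3 (the additional hypotheses). Without (1.2), backward projections need not satisfy an $O(1/k)$ bound that is uniform in the sets, even in cyclic order. Take $f(\xi_1,\xi_2)=\frac12\xi_1^2+\frac14\xi_2^4$ and the lines $\xi_2=\eta\xi_1$ and $\xi_2=0$. One sweep maps $(t,0)$ to $(s,0)$, where $s+\eta^4s^3=t$. If $y_0=(1,0)$ and $\eta^4=1/(2k)$, the first coordinate stays at least $1/2$ for $k$ sweeps. The left side of (4.1) is then at least $1/(9\sqrt{2k})$.

The dependence on $\sigma$ cannot be removed either. For the energy on $\mathbb R$ and $0<\eta<1$, the maps $x\mapsto\min\{x,-\eta x\}$ and $x\mapsto\max\{x,-\eta x\}$ are Bregman retractions of the two closed half-lines. Alternating them from $y_0=1$ gives $\operatorname{res}(y_n)=\eta^n$, where $\eta$ can be arbitrarily close to $1$.

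## 5. Applications

Assumptions (1.1)–(1.3) remain in force. All operators below are of the kinds listed in Proposition 2.3, so they have quadratic moduli with a constant independent of the sets.

### 5.1. Sequential methods

APPLICATION 5.1 (mixed backward and forward projections). Let $I$ be finite, let each index be used infinitely often, and let each $R_i$ be $\overleftarrow P_{C_i}$, $\overrightarrow P_{C_i}$, or a convex combination of the two. If $L_l$ is bounded by a polynomial in $l$, of any degree, then (4.1) gives
$$\min_{0\le l<k}\operatorname{res}(y_{n_l})=O\big((\log k)^{q/2}/\sqrt k\big).$$
By contrast, the bound obtained from (1.5) is a multiple of $\big(\sum_{l\le k}1/L_l\big)^{-1/2}$, which does not tend to $0$ when $L_l$ grows like $l^2$.

APPLICATION 5.2 (infinitely many constraints). Let $I=\{1,2,\dots\}$, with operators as in Application 5.1. Suppose that time is divided into consecutive windows $W_l$ and that each index occurs in all but finitely many of them. If
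$$|\mathrm i(W_l)|\log_2(2|W_l|)=O(l^{1/q}),$$
then $\Theta(W_l)=O(l)$. By Theorem 4.1(ii), $(y_n)$ converges to a point of $C\cap U$.

APPLICATION 5.3 (constraints that change between sweeps). Projection methods are often run on approximations of the constraints; see [1]. Let $I$ be finite, with each index used infinitely often. Suppose that the $l$th sweep uses backward or forward projections onto closed convex sets $C_{i,l}\supset C$. Assume that, for each $i$, all cluster points of sequences $p_l\in C_{i,l}$ belong to $C_i$.

(a) If $\sum_l(\log_22L_l)^{-q}=+\infty$, then $(y_n)$ converges to a point of $C\cap U$.

(b) Let $\bar L_l\ge e^{12}$ satisfy $\sum_l(\ln\bar L_l)^{-1}<+\infty$. Then there is an instance with orthogonal projections in $\mathbb R^3$, $|I|=5$, and $L_l\le\bar L_l$ in which $(y_n)$ diverges.

*Proof.* (a): Apply (4.2) to the family $(C_{i,l})$, with $c=z$, and sum over the sweeps. Along a subsequence,
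$$\max_{i\in I}\operatorname{dist}(y_{n_{l-1}},C_{i,l})\to0\quad\text{and}\quad y_{n_{l-1}}\to\bar y\in B.$$
Thus $\bar y\in C$, and so $\bar y$ lies in every $C_{i,l}$. It follows that $D_f(\bar y,y_n)$ decreases to $0$, and $y_n\to\bar y$.

(b): Use the construction of Example 4.2 with $\phi_0=1/8$, taking $\lambda=(\ln\bar L_l)/12$ in the $l$th sweep. Only the first two cones depend on $l$. Take $\Sigma\times[0,+\infty[$, which contains them, as the corresponding fixed constraints. Then $C=\{0\}$ and the hypotheses hold. By (4.5), $r$ is bounded away from $0$. In every sweep the angle takes a value at least $1/8$ and a value at most $-1/8$, so the sequence diverges. ∎

### 5.2. Parallel methods

APPLICATION 5.4 (blocks in arbitrary order). Suppose that $f$ allows forward Bregman projections and that $I=\{1,\dots,N\}$. Fix weights $\lambda_i>0$ with sum $1$. Let $P_i=\overleftarrow P_{C_i}$ for all $i$, or $P_i=\overrightarrow P_{C_i}$ for all $i$. Given $x_0\in U$ and nonempty blocks $J_n\subset I$ in which each index occurs infinitely often, set
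$$x_{n+1}=x_n+\sum_{i\in J_{n+1}}\lambda_i(P_ix_n-x_n).$$
Let a sweep end as soon as its blocks cover $I$, and let $n_k$ be the end of the $k$th sweep. Then
$$\min_{0\le l<k}\operatorname{res}(x_{n_l})^2\le\frac{c\,\big(\log_2(2n_k/k)\big)^{q(Nd)}}k,$$
where $c$ depends only on $f$, $z$, $x_0$, and the weights.

*Proof.* We use the product space of [3, Example 3.16]. The function $\mathbf f(\mathbf x)=\sum_i\lambda_if(\mathbf x_i)$ satisfies (1.1) and (1.2) on $X^N$ and allows forward projections. One iteration consists of a projection onto $\{\mathbf x:\mathbf x_i\in C_i\text{ for }i\in J_{n+1}\}$, followed by the forward projection onto the diagonal. At most $2^N$ sets occur, and all contain $(z,\dots,z)$.

A sweep of $L$ iterations is a window of length $2L$ in $X^N$. If it starts at $(x,\dots,x)$, the maximum in (4.2) is at least $\operatorname{res}(x)^2$, because its blocks cover $I$. Step 4 of the proof of Theorem 4.1 now gives the result. ∎
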